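# Train simultaneously, generalize optimally: The sample complexity of correlated equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Two players trained simultaneously on $n$ samples of a convex concave zero-sum game reach an $O(n^{-1/2})$-equilibrium of the population game, whatever the dimension. We determine what remains of this guarantee when the two losses need not sum to zero. For convex Lipschitz losses on Euclidean balls, the best dimension-free rate for learning a correlated equilibrium is $\Theta(\log\log n/\log n)$. Equivalently, $(1/\epsilon)^{\Theta(1/\epsilon)}$ samples are necessary and sufficient. The lower bound holds for every learner, even one that sees the entire sample losses, reuses them freely and has unlimited computation. The rate is attained by simultaneous stochastic gradient steps on a hierarchy of time scales, arranged as in the TreeSwap algorithm. The same game shows that $(1/\epsilon)^{\Theta(1/\epsilon)}$ exact gradient or best-response queries are needed already in dimension $\mathrm{poly}(1/\epsilon)$.

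## 1 Introduction

Many learning methods train two models against each other on one data set. The goal is an equilibrium of the *population* game, and because the models are large, one wants guarantees that do not depend on the number of parameters. Farnia and Ozdaglar (2020) asked how generalization in such games depends on the training algorithm, and used algorithmic stability to argue for training the players simultaneously. In convex concave zero-sum games, one pass of stochastic gradient descent ascent (GDA) with averaging does reach duality gap $O(n^{-1/2})$ in any dimension (Nemirovski et al., 2009).

The zero-sum assumption often fails. The commonly used non-saturating GAN loss already violates it (Goodfellow et al., 2014). We drop this assumption, keep each player's problem convex, and ask how well *any* training method can generalize.

The duality gap is the total amount the two players could gain by changing their trained parameters unilaterally. For a general-sum game and a randomized output, the same quantity is the correlated equilibrium gap. Plain simultaneous gradient descent is known to control the weaker *coarse* gap, in which a player must choose a deviation before seeing its own parameters. The coarse gap can vanish on outcomes consisting entirely of strictly dominated actions (Viossat and Zapechelnyuk, 2013).

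The known dimension-free methods for the correlated gap minimize swap regret and take exponentially many rounds in $1/\epsilon$. Online lower bounds do not show that this cost is statistically necessary. An online learner faces an unknown future, whereas a batch learner holds the whole empirical game and can solve, regularize or resample it at will. We prove that these freedoms do not improve the rate:

> *In high dimension, learning a correlated equilibrium from i.i.d. data is as hard as minimizing swap regret online.*

| Game and solution concept | Dimension-free sample complexity |
|---|---|
| Zero-sum, duality gap | $\Theta(\epsilon^{-2})$ (classical) |
| General-sum, coarse correlated equilibrium | $\Theta(\epsilon^{-2})$ (classical) |
| General-sum, correlated equilibrium | $(1/\epsilon)^{\Theta(1/\epsilon)}$ (this paper) |

Our contributions are:

- A lower bound of $(1/\epsilon)^{\Omega(1/\epsilon)}$ samples for every learner, with only two players. It matches a stochastic version of TreeSwap up to the constant in the exponent.
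- A lower bound of $(1/\epsilon)^{\Omega(\epsilon^{-1/3})}$ samples when the gradient field of the game is also 1-Lipschitz.
- An extension of the first bound to the unit ball of every infinite-dimensional normed space.
- An unconditional lower bound of $(1/\epsilon)^{\Omega(1/\epsilon)}$ queries in dimension $\mathrm{poly}(1/\epsilon)$.

## 2 Related Work

**Generalization in minimax learning:** Stability bounds for zero-sum learners were developed by Farnia and Ozdaglar (2020), Lei et al. (2021) and Ozdaglar et al. (2022). Bassily et al. (2023, 2024) obtain near-optimal strong gaps under differential privacy, including for monotone variational inequalities. Our games are general-sum and not monotone.

**Swap regret:** Dagan et al. (2024) and Peng and Rubinstein (2024) independently found the multi-scale reduction from swap regret to external regret. The algorithm and the telescoping argument of Theorem 1 are theirs; we add only the sampling analysis. Both papers also prove online lower bounds, exponential in a power of $1/\epsilon$, using adversaries that traverse a tree. Daskalakis et al. (2024) transfer such bounds to polynomial dimension with nearly orthogonal vectors, and Fishelson et al. (2025) apply them to calibration. We borrow the tree and the nearly orthogonal labels. Those bounds concern online play, not a learner who may search the whole game.

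**Complexity of correlated equilibria:** Anagnostides et al. (2026) ask for the complexity of computing correlated equilibria in concave games by any method, and study it alongside the online question. In many-player normal-form games, Hart and Nisan (2018) prove exponential query bounds for exact or deterministic algorithms, while randomized approximation is easy there. We know of no earlier superpolynomial lower bound on samples, or on randomized queries, for the two-player problem studied here.

**Lower bound techniques:** Random erasures of exponentially many coordinates were used by Shalev-Shwartz et al. (2010) to defeat empirical risk minimization. We combine them with features of increasing resolution to defeat every learner. Chains of hidden directions go back to Nemirovski and Yudin (1983); see also Woodworth and Srebro (2016). Our game draws on the classical "name the larger number" game and on the link between calibrated forecasts and correlated equilibria (Foster and Vohra, 1997).

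## 3 Preliminaries

The players choose $w,\theta$ in the Euclidean unit ball $\mathbb B\subset\mathbb R^d$. They minimize bounded measurable losses $f_1(w,\theta;z)$ and $f_2(w,\theta;z)$. The population risks are $R_i=\mathbb E_{z\sim P}f_i$. Minimax learning is the case $f_2=-f_1$.

**Assumption 1.** For all $w,\theta,z$, the functions $f_1(\cdot,\theta;z)$ and $f_2(w,\cdot;z)$ are convex and differentiable, with gradients of norm at most 1.

**Assumption 2.** For every $z$, the map $(w,\theta)\mapsto(\nabla_wf_1,\nabla_\theta f_2)$ is $\ell$-Lipschitz.

**Definition 1.** For a distribution $\mu$ on $\mathbb B\times\mathbb B$, let

$$
\mathrm{Gap}(\mu)=\sup_\psi\mathbb E_\mu\big[R_1(w,\theta)-R_1(\psi(w),\theta)\big]+\sup_\psi\mathbb E_\mu\big[R_2(w,\theta)-R_2(w,\psi(\theta))\big],
$$

where $\psi:\mathbb B\to\mathbb B$ ranges over measurable maps. We call $\mu$ an $\epsilon$-correlated equilibrium if $\mathrm{Gap}(\mu)\le\epsilon$.

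A *learner* knows $f_1$ and $f_2$, receives $S\sim P^n$, and outputs a distribution $\mu$. It may be randomized, and there is no restriction on its computation or on the support of $\mu$. Learners that output a single pair $(w,\theta)$ are a special case. The best dimension-free rate is

$$
\epsilon^*(n)=\sup_{d,\,f_1,f_2}\ \inf_{A}\ \sup_P\ \mathbb E\,\mathrm{Gap}(A(S)),
$$

where the losses satisfy Assumption 1. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

## 4 Generalization Analysis for Simultaneous Training

Fix integers $K\ge2$ and $H\ge1$, and let $n=K^H$. View the rounds $1,\dots,n$ as the leaves of a $K$-ary tree of depth $H$, so that each node is an interval of rounds.

The first player assigns a point $w_I$ to every non-root node $I$. In round $t$ it uses the uniform distribution $\mu_t^1$ on the $H$ points $w_I$ with $t\in I$. If $I$ is the first child of its parent, then $w_I=0$. If $I'$ is the next sibling of $I$, then

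$$
w_{I'}=\mathrm{Proj}_{\mathbb B}\Big(w_I-\frac1{\sqrt K\,|I|}\sum_{t\in I}\mathbb E_{\theta\sim\mu_t^2}\nabla_wf_1(w_I,\theta;z_t)\Big).
$$

The second player simultaneously builds $\mu_t^2$ by the same rule. The output is $\hat\mu=\frac1n\sum_t\mu_t^1\otimes\mu_t^2$. This is TreeSwap with stochastic gradient descent as its base learner, and it makes one pass over the data.

**Theorem 1.** *Under Assumption 1, in every dimension,*

$$
\mathbb E\,\mathrm{Gap}(\hat\mu)\le \frac2H+\frac4{\sqrt K}.
$$

*Proof.* See Appendix A.2. ∎

## 5 Lower Bounds for General Learners

The next theorem is our main result.

**Theorem 2.** *Let $c=2^{-22}$. For every sufficiently large integer $D$, there are finite-dimensional losses $f_1,f_2$ satisfying Assumption 1, and Assumption 2 with $\ell=O(D^2)$, with the following property. For every learner $A$ using $n\le D^{D-1}$ samples, there is a distribution $P$ such that*

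$$
\Pr\big[\mathrm{Gap}(A(S))\ge c/D\big]\ge0.99 .
$$

*Proof.* See Appendix A.3. ∎

The proof has two parts. The first is a game on a tree with $D^D$ ordered leaves. An action's *progress* records how far along the tree the hidden directions it uses extend. Each player must forecast a leaf beyond the opponent's progress, and a player who is not ahead with constant probability has a profitable deviation. Since both players cannot be ahead, every approximate correlated equilibrium must reach the last leaf.

The second part hides the last direction from a learner who sees entire sample losses. All directions encode one secret string, at a resolution that doubles from each leaf to the next. A sample reveals the string with a small fraction of its bits erased. On average this suffices to recognize one direction and produce the next, so the population game is close to the tree game. However, many bits are erased in *all* $n$ samples. They are negligible at low resolution and make the last direction unpredictable.

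**Corollary 1.** *We have*

$$
\epsilon^*(n)=\Theta\Big(\frac{\log\log n}{\log n}\Big).
$$

*Thus the dimension-free sample complexity of an $\epsilon$-correlated equilibrium is $(1/\epsilon)^{\Theta(1/\epsilon)}$. If Assumption 2 is also imposed with $\ell=1$, it is still at least $(1/\epsilon)^{\Omega(\epsilon^{-1/3})}$.*

*Proof.* See Appendix A.4. ∎

Hence no generalization argument, based on stability or anything else, can give a dimension-free polynomial rate for any training method on this class. The next two remarks reduce the dimension of the example and show that changing the normed space does not help.

**Remark 1.** *Without Assumption 2, Theorem 2 holds in dimension $n^{O(n)}$, where $n=D^{D-1}$.*

**Remark 2.** *The lower bound of Theorem 2 holds, with $c/4$ in place of $c$, on the unit ball of every infinite-dimensional normed space, for losses that are convex and 1-Lipschitz in the player's own action.*

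*Proof.* See Appendix A.5. ∎

Two questions remain open. The smooth example has dimension doubly exponential in $D^D$, and we do not know whether dimension polynomial in $n$ suffices for a sample lower bound. Also, for $\ell=1$ we locate the power of $1/\epsilon$ in the exponent only between $1/3$ and $1$.

## 6 Lower Bounds for Gradient-based Learners in Low Dimension

For methods that access the game one profile at a time, polynomial dimension is enough. A *query* at $(w,\theta)$ returns the two entire population functions $R_1(\cdot,\theta)$ and $R_2(w,\cdot)$. It therefore supplies each player's exact gradient and best response. This covers GDA, extragradient and optimistic methods, as well as methods such as GDmax that fully optimize one player.

**Theorem 3.** *Let $D$ be sufficiently large and $d=2D^8$. For every randomized algorithm making fewer than $D^D$ queries, there is a deterministic game satisfying Assumption 1, and Assumption 2 with $\ell=O(D^2)$, on which the output has gap at least $c/D$ with probability at least $0.99$.*

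*Proof.* See Appendix A.6. ∎

The method of Section 4 needs at most $H^2$ queries per round. The query complexity under Assumption 1 is therefore also $(1/\epsilon)^{\Theta(1/\epsilon)}$, already in dimension $O(\epsilon^{-8})$.

## Appendix A: Proofs

### A.1 The Progress Lemmas for Games on a Tree

Let $D\ge2^{15}$ and set

$$
T=D^D,\qquad \rho=2\sqrt D,\qquad \tau=\frac1{32\sqrt D}.
$$

Take the $D$-ary tree of depth $D$ with leaves $1,\dots,T$, and identify each node with its interval of leaves. There are at most $2T$ nodes. Write $s(I)=\min I$, let $I^+$ be the parent of $I$, and let $I_0(t)\supset\dots\supset I_D(t)=\{t\}$ be the path from the root to leaf $t$.

Actions are pairs $x=(x',x'')$ in the ball $X\subset\mathbb R^m\times\mathbb R^m$ of radius $\rho$. A *frame* is a matrix $U=[u_0,\dots,u_D]$ with columns in $\mathbb R^m$ and operator norm at most 2. Define

$$
L(x;U)=\frac12\Big\|x'-\sum_{k=0}^{D-1}u_k\Big\|^2+h(r),\qquad 
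r_k=\sqrt D\,\langle x'',u_k\rangle-\langle x',u_{k-1}\rangle\quad(1\le k\le D).
$$

Here $h(r)=\sqrt{1+\|r\|^2}-1$. This function is convex and 1-Lipschitz, and its gradient is 1-Lipschitz.

**Lemma 1.** *On $X$, the function $L(\cdot;U)$ is convex, and its gradient has norm at most $8\sqrt D$ and is $O(D)$-Lipschitz. Changing the frame by $\Delta$ in operator norm changes $L$ by at most $8D\Delta$ and $\nabla_xL$ by $O(D^{3/2}\Delta)$.*

*Proof.* Both terms are convex functions of affine maps of $x$. With $A=[u_0,\dots,u_{D-1}]$ and $B=[u_1,\dots,u_D]$,

$$
\nabla_xL=\big(x'-A\mathbf 1-A\nabla h(r),\ \sqrt D\,B\nabla h(r)\big).
$$

Its norm is at most $6\sqrt D+2$. The map $x\mapsto r$ has operator norm $O(\sqrt D)$, which gives the Lipschitz bound. A change of frame moves $A\mathbf 1$ by at most $\sqrt D\Delta$ and $r$ by at most $(\sqrt D+1)\rho\Delta\le4D\Delta$. Together with $\|x'-A\mathbf 1\|\le4\sqrt D$ and the gradient formula, this gives the last two claims. ∎

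A *labeling* assigns a unit vector $e_I\in\mathbb R^m$ to each node, with $|\langle e_I,e_J\rangle|\le D^{-3}$ for $I\ne J$. Then $U_t=[e_{I_0(t)},\dots,e_{I_D(t)}]$ is a frame. Put $L_t=L(\cdot;U_t)$, and define the *progress* of $x$ by

$$
q(x)=\max\{s(I):\ I\text{ non-root},\ |\langle x'',e_I\rangle|\ge\tau\},
$$

with $q(x)=0$ if there is no such node.

**Lemma 2.** *For a distribution $\nu$ on the leaves, let*

$$
x_\nu=\Big(\sum_{J\text{ internal}}\nu(J)e_J,\ \ D^{-1/2}\sum_{I\text{ non-root}}\nu(I^+)e_I\Big).
$$

*Then $x_\nu\in X$. If $x\in X$ and $\nu\{t>q(x)\}\ge1/4$, then $\mathbb E_{t\sim\nu}[L_t(x)-L_t(x_\nu)]\ge2^{-14}$.*

*Proof.* Over internal nodes, $\sum_J\nu(J)=D$ and $\sum_J\nu(J)^2\le D$. So in each component of $x_\nu$ the squared coefficients sum to at most $D$. The coefficients themselves sum to $D$ and $D^{3/2}$, respectively. Hence $\|x_\nu\|^2\le2D+2\le\rho^2$, and

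$$
|\langle x'_\nu,e_J\rangle-\nu(J)|\le D^{-2},\qquad 
|\sqrt D\langle x''_\nu,e_I\rangle-\nu(I^+)|\le D^{-1}.
$$

At $x_\nu$, every residual thus satisfies $|r_k|\le2/D$, so $h(r)\le\|r\|^2/2\le2/D$. Since $x'_\nu$ is the mean of $\sum_{k<D}e_{I_k(t)}$ under $\nu$,

$$
\mathbb E_\nu[L_t(x)-L_t(x_\nu)]\ge\tfrac12\|x'-x'_\nu\|^2+\mathbb E_\nu h(r(x,t))-2/D .
$$

It suffices to show that the first two terms on the right sum to at least $2^{-13}$. This is immediate if $\|x'-x'_\nu\|\ge1/64$, so assume otherwise.

For $t>q(x)$, let $I(t)$ be the largest non-root node containing $t$ with $s(I(t))>q(x)$. Let $J(t)$ be its parent. Each $J(t)$ is the root or contains $q(x)$, so these nodes are nested. The leaves with $\nu(J(t))<1/8$ all lie in the largest such $J(t)$, and hence have total mass below $1/8$.

Thus leaves of total mass at least $1/8$ satisfy $t>q(x)$ and $\nu(J(t))\ge1/8$. For each of them,

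$$
\langle x',e_{J(t)}\rangle\ge\tfrac18-\tfrac1{64}-D^{-2}\ge\tfrac3{32},\qquad 
\sqrt D\,|\langle x'',e_{I(t)}\rangle|<\tfrac1{32},
$$

where the second inequality follows from the definition of $q$. So $\|r(x,t)\|\ge1/16$ and $h(r(x,t))\ge2^{-10}$. This gives $\mathbb E_\nu h\ge2^{-13}$. ∎

Given $G:X\times X\to\mathbb R$, its *normalized game* has losses

$$
\frac{G(\rho w,\rho\theta)}{16D}\qquad\text{and}\qquad\frac{G(\rho\theta,\rho w)}{16D}. \tag{1}
$$

If $G(\cdot,y)$ is a mixture of functions $L(\cdot;U)$, then Assumption 1 holds by Lemma 1. We identify $(w,\theta)$ with $(x,y)=(\rho w,\rho\theta)$.

**Lemma 3.** *Fix a labeling. Suppose that $\Pi(\cdot\mid y)$ is a probability kernel on the leaves, supported on $t\ge\min\{q(y)+1,T\}$, and that*

$$
\Big|G(x,y)-\sum_t\Pi(t\mid y)L_t(x)\Big|\le2^{-20}\qquad\text{for all }x,y\in X .
$$

*Then every $\mu$ with gap below $c/D$ in the normalized game satisfies $\mu\{q(x)=T\}>1/4$.*

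*Proof.* Suppose $\mu\{q(x)=T\}\le1/4$. Whenever $q(x)<T$, one of the events

$$
\mathcal E_1=\{q(x)\le q(y),\ q(x)<T\},\qquad \mathcal E_2=\{q(y)\le q(x),\ q(y)<T\}
$$

occurs. So one of them has probability at least $3/8$. The rest of the argument is symmetric in the players, so assume it is $\mathcal E_1$.

Call $x$ *good* if $\mu(\mathcal E_1\mid x)\ge1/4$. Good actions have probability at least $1/8$. Draw $t\sim\Pi(\cdot\mid y)$, and let $\nu_x$ be the conditional law of $t$ given $x$. On $\mathcal E_1$ we have $t>q(x)$, so Lemma 2 applies to every good $x$.

Let $\psi(x)=x_{\nu_x}$ for good $x$, and $\psi(x)=x$ otherwise. This map is measurable, and

$$
\mathbb E_\mu[G(x,y)-G(\psi(x),y)]\ge2^{-17}-2\cdot2^{-20}\ge2^{-18}.
$$

Dividing by $16D$ gives gap at least $c/D$. ∎

**A continuous selection rule.** Both lower bounds choose the leaf $t$ by the following rule. Order the non-root nodes by $s(I)$, breaking ties in a fixed way. Place a default candidate $\varnothing$ first, with $s(\varnothing)=0$. Given scores $c_I\ge0$, set $\alpha_\varnothing=1$ and

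$$
\alpha_I=\min\{1,(2c_I/\tau-1)_+\},\qquad \pi_I=\alpha_I\prod_{J\text{ after }I}(1-\alpha_J),\qquad t(I)=\min\{s(I)+1,T\}.
$$

Thus $\pi$ is the law of the last active candidate, when candidates are active independently with probabilities $\alpha_I$. It has three properties.

- **(S1)** A node $I$ can be selected only if $c_I>\tau/2$.
- **(S2)** If $c_I\ge|\langle y'',e_I\rangle|$ for every $I$, the selected candidate has $t(I)\ge\min\{q(y)+1,T\}$. Indeed, a node attaining $q(y)$ is always active.
- **(S3)** For two score vectors, $\|\pi-\tilde\pi\|_1\le\frac4\tau\sum_{I\in\mathcal K}|c_I-\tilde c_I|$, where $\mathcal K$ is the set of nodes on which either score exceeds $\tau/2$. This follows by coupling the activations.

### A.2 Proof of Theorem 1

Consider the first player, and let $F_t(w)=\mathbb E_{\theta\sim\mu_t^2}[R_1(w,\theta)-R_1(0,\theta)]$. Define

$$
V_k=\frac1n\sum_{\mathrm{depth}(I)=k}\min_{u\in\mathbb B}\sum_{t\in I}F_t(u)\in[-1,0],\qquad 
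\Lambda_k=\frac1n\sum_{\mathrm{depth}(I)=k}\ \sum_{t\in I}F_t(w_I).
$$

A deviation replaces each $w_I$ by a single point. Its gain is therefore at most $\frac1H\sum_{k=1}^H(\Lambda_k-V_k)$.

Fix an internal node $J$. For $t\in J$, let $w_t$ be the point of the child containing $t$, and let $g_t$ be the corresponding sample gradient in the update. The usual projection inequality, summed over the $K$ children, gives

$$
\sum_{t\in J}\langle g_t,w_t-u\rangle\le|J|/\sqrt K\qquad\text{for all }u\in\mathbb B.
$$

Both $w_t$ and $\mu_t^2$ are determined by $z_1,\dots,z_{t-1}$. Hence $\xi_t=\nabla F_t(w_t)-g_t$ is a martingale difference with $\mathbb E\|\xi_t\|^2\le1$, and $\mathbb E\langle\xi_t,w_t\rangle=0$. By convexity and $|J|\ge K$,

$$
\mathbb E\max_u\sum_{t\in J}\big[F_t(w_t)-F_t(u)\big]\le\frac{|J|}{\sqrt K}+\mathbb E\Big\|\sum_{t\in J}\xi_t\Big\|\le\frac{2|J|}{\sqrt K}.
$$

Summing over nodes of depth $k-1$ gives $\mathbb E\Lambda_k\le\mathbb EV_{k-1}+2/\sqrt K$. The sum over $k$ telescopes, so the first player's expected largest gain is at most $1/H+2/\sqrt K$. The same holds for the second player. ∎

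### A.3 Proof of Theorem 2

**Step 1: The hidden labeling.** Let $N=2^T$ and $p=D^{-6}$. The secret is a string $\sigma\in\{\pm1\}^N$. For $1\le s\le T$, choose unit vectors $\phi_s(+1),\phi_s(-1)\in\mathbb R^2$ with inner product $\exp(-2^{s-T})$. In $\mathcal H=(\mathbb R^2)^{\otimes N}$, put $\Phi_s(\sigma)=\bigotimes_j\phi_s(\sigma_j)$. Then

$$
k_s(\sigma,\sigma'):=\langle\Phi_s(\sigma),\Phi_s(\sigma')\rangle=\exp\big(-2^{s-T}\,\mathrm{Ham}(\sigma,\sigma')\big),
$$

where Ham is Hamming distance.

Let $\mathbb R^m$ be an orthogonal sum of copies of $\mathcal H$, with one block for each node. Let $e_I$ be $\Phi_{s(I)}(\sigma)$ placed in block $I$. These vectors are orthonormal, so they form a labeling.

For $s'\le s+1$ we have $k_{s'}\ge k_s^2$. Hence, for either sign,

$$
\|\Phi_{s'}(\sigma)-\Phi_{s'}(\sigma')\|^2\le4(1-k_s)\le2\|\Phi_s(\sigma)\pm\Phi_s(\sigma')\|^2. \tag{2}
$$

Kirszbraun's theorem extends a Lipschitz map between Euclidean spaces from any subset to the whole space, with the same constant. Applying it and projecting onto the unit ball gives $\sqrt2$-Lipschitz maps $Z_{s,s'}$ from $\mathcal H$ to its unit ball such that

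$$
Z_{s,s'}(\pm\Phi_s(\sigma))=\Phi_{s'}(\sigma)\qquad\text{for every }\sigma .
$$

These maps do not depend on the secret.

**Step 2: The samples.** A sample from $P_\sigma$ is $z=(E,\sigma_{E^c})$, where $E\subset[N]$ contains each index independently with probability $p$. Let $Q_{s,z}$ be the orthogonal projection on $\mathcal H$ that projects factor $j\notin E$ onto $\phi_s(\sigma_j)$ and acts as the identity on the other factors. It is determined by $z$, and it fixes $\Phi_s(\sigma)$.

Write $v^\perp$ for the part of $v$ orthogonal to $\Phi_s(\sigma)$. For every fixed $g\in\mathcal H$,

$$
\mathbb E_z\|(Q_{s,z}g)^\perp\|^2\le p\|g\|^2. \tag{3}
$$

To see this, complete each $\phi_s(\sigma_j)$ to an orthonormal basis of $\mathbb R^2$. Index the product basis by the set $C$ of factors that use the second vector. The projection keeps exactly the coordinates with $C\subset E$. So the left side of (3) is $\sum_{C\ne\emptyset}p^{|C|}g_C^2$.

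**Step 3: The losses.** Given $y\in X$ and $z$, let $y''_I$ be block $I$ of $y''$, and set

$$
v_I=Q_{s(I),z}\,y''_I,\qquad c_I=\|v_I\|,\qquad \hat v_I=\frac{v_I}{\max\{\|v_I\|,\tau/2\}}.
$$

Define a frame $\hat U_I$ as follows. For each node $J$ on the path to $t(I)$, its column is $Z_{s(I),s(J)}(\hat v_I)$, placed in block $J$. This is defined because $s(J)\le s(I)+1$.

For the default frame $\hat U_\varnothing$, place $\Phi_1(\hat\sigma)$ in each block on the path to leaf 1, where $\hat\sigma$ fills the erased bits with $+1$. All these matrices have operator norm at most 1. Put

$$
G(x,y;z)=\sum_I\pi_I\,L(x;\hat U_I),
$$

and define $f_1,f_2$ by (1). They are fixed functions of $(w,\theta,z)$, and they satisfy Assumption 1.

**Step 4: Smoothness.** At most $4\rho^2/\tau^2=O(D^2)$ scores exceed $\tau/2$ at any $y$. By (S3) and Cauchy–Schwarz, $y\mapsto\pi$ is $O(D^{3/2})$-Lipschitz into $\ell_1$.

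The map $y\mapsto\hat v_I$ is $(2/\tau)$-Lipschitz. Since the columns of $\hat U_I$ lie in distinct blocks, $\hat U_I$ is $O(\sqrt D)$-Lipschitz in operator norm. By Lemma 1, the Lipschitz constant of $\nabla_xG$ in $y$ is at most

$$
O(\sqrt D)\cdot O(D^{3/2})+O(D^{3/2})\cdot O(\sqrt D)=O(D^2).
$$

Its Lipschitz constant in $x$ is $O(D)$. Normalization multiplies both by $1/4$, so Assumption 2 holds with $\ell=O(D^2)$.

**Step 5: The population game.** Fix $\sigma$ and $y$. Since $Q_{s,z}$ fixes $\Phi_s(\sigma)$, we have $c_I\ge|\langle y'',e_I\rangle|$. By (S2), the kernel

$$
\Pi(t\mid y)=\mathbb E_z\sum_{I:\,t(I)=t}\pi_I
$$

has the support required in Lemma 3.

If a node $I$ can be selected, then $\hat v_I$ is a unit vector by (S1). Its distance from one of $\pm\Phi_{s(I)}(\sigma)$ is at most $\sqrt2\,\|v_I^\perp\|/\|v_I\|$. Therefore

$$
\|\hat U_I-U_{t(I)}\|_{\rm op}\le4\|v_I^\perp\|/\tau.
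$$

By (3), $\mathbb E\max_I\|v_I^\perp\|\le(\sum_I\mathbb E\|v_I^\perp\|^2)^{1/2}\le\rho\sqrt p$. For the default frame,

$$
\mathbb E\|\Phi_1(\hat\sigma)-\Phi_1(\sigma)\|^2\le2\cdot2^{1-T}\,\mathbb E|E|=4p.
$$

Lemma 1 now gives, uniformly in $x$ and $y$,

$$
\Big|\mathbb E_zG(x,y;z)-\sum_t\Pi(t\mid y)L_t(x)\Big|\le8D\Big(\frac{4\rho}{\tau}+2\Big)\sqrt p=O(1/D).
$$

So Lemma 3 applies to every population $P_\sigma$ when $D$ is large.

**Step 6: The last direction stays hidden.** Draw $\sigma$ uniformly, and let $M$ be the number of indices erased in all $n$ samples. Given $S$ and the learner's randomness, these $M$ bits are independent and uniform.

The conditional mean of $\Phi_T(\sigma)\Phi_T(\sigma)^\top$ is a tensor product. Each known bit contributes a factor of norm 1, and each unknown bit a factor of norm $(1+e^{-1})/2<0.7$.

The leaf $\{T\}$ is the only node with $s(I)=T$. So $q(x)=T$ means $|\langle x'',e_{\{T\}}\rangle|\ge\tau$. For the output $\mu=A(S)$, Markov's inequality gives

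$$
\mathbb E\,\mu\{q(x)=T\}\le\frac{\rho^2}{\tau^2}\,\mathbb E\,0.7^M=\frac{\rho^2}{\tau^2}(1-0.3p^n)^N\le O(D^2)\,e^{-0.3Np^n}.
$$

For $n\le T/D$ and large $D$, we have $Np^n=2^TD^{-6n}\ge2^{T/2}$. The right side therefore tends to zero, and $\mu\{q(x)=T\}\le1/4$ with probability at least $0.99$. By averaging, this also holds for some fixed $\sigma$. Lemma 3 completes the proof. ∎

### A.4 Proof of Corollary 1

For the upper bound, take $K=H^2$ in Theorem 1, with $H$ the largest integer such that $H^{2H}\le n$. The expected gap is at most $6/H$.

For the lower bound, use Theorem 2 with the smallest $D$ such that $D^{D-1}\ge n$. Both $H$ and $D$ are $\Theta(\log n/\log\log n)$.

Finally, divide the losses of Theorem 2 by a sufficiently large multiple of $D^2$. This gives $\ell\le1$ and leaves gap $\Omega(D^{-3})$ for all $n\le D^{D-1}$. Choose $D=\Theta(\epsilon^{-1/3})$. ∎

### A.5 Proofs of Remarks 1 and 2

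**Remark 1.** Modify Appendix A.3 by taking $p=D^{-24}$. The Johnson–Lindenstrauss lemma represents any $Q$ unit vectors by unit vectors in dimension $O(\xi^{-2}\log Q)$, with inner products preserved within $\xi$. Use it to replace each family $\Phi_s(\cdot)$ by a family $\tilde\Phi_s(\cdot)$ in dimension $O(N/p)$, with error $\sqrt p$. The total dimension is $2^{O(T)}=n^{O(n)}$.

Write $\sigma'\sim z$ if $\sigma'$ agrees with the bits revealed by $z$. Use the scores

$$
c_I=\max_{\sigma'\sim z}|\langle y''_I,\tilde\Phi_{s(I)}(\sigma')\rangle|.
$$

Let $\sigma_I$ be the first maximizer in a fixed order. Let $\hat U_I$ be the frame of leaf $t(I)$ under the secret $\sigma_I$, and use $\hat\sigma$ for the default frame. Assumption 1 and (S2) still hold. It remains to check Steps 5 and 6.

Fix $I$ and suppress the index $s(I)$. Let $g$ be the part of $y''_I$ orthogonal to $\tilde\Phi(\sigma)$, and put

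$$
\zeta_I=\max_{\sigma'\sim z}|\langle g,\tilde\Phi(\sigma')\rangle|,\qquad\gamma=\rho p^{1/4}.
$$

Starting from $g$, repeatedly subtract the projection $\lambda_j\tilde\Phi(\sigma^j)$ of the remainder onto any feature for which $|\lambda_j|>\gamma$. Each step lowers the squared norm by $\lambda_j^2$, so the process stops with $\sum_j|\lambda_j|\le\rho^2/\gamma$. The vector $\hat g=\sum_j\lambda_j\Phi(\sigma^j)$ does not depend on $z$, has norm at most $\rho^2/\gamma$, and satisfies

$$
|\langle g,\tilde\Phi(\sigma')\rangle-\langle\hat g,\Phi(\sigma')\rangle|\le2\gamma\qquad\text{for all }\sigma'.
$$

In particular $|\langle\hat g,\Phi(\sigma)\rangle|\le2\gamma$. Since $Q_z$ fixes $\Phi(\sigma')$ whenever $\sigma'\sim z$, inequality (3) gives

$$
\mathbb E\zeta_I\le2\gamma+\mathbb E\|Q_z\hat g\|\le5\gamma .
$$

Let $\tilde k=|\langle\tilde\Phi(\sigma),\tilde\Phi(\sigma_I)\rangle|$. Then $c_I\le c_I\tilde k+\zeta_I$, so a selectable node has $1-\tilde k\le2\zeta_I/\tau$. By (2),

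$$
\|\hat U_I-U_{t(I)}\|_{\rm op}^2\le8\zeta_I/\tau+6\sqrt p.
$$

Only the $O(D^2)$ blocks with $\|y''_I\|>\tau/2$ can be selected. The default frame has mean squared error at most $4p+2\sqrt p$. The error in Step 5 is therefore $O(D^{5/2}p^{1/8})=O(D^{-1/2})$.

For Step 6, let $\sigma,\sigma'$ be independent draws from the posterior. Bounding the operator norm by the Frobenius norm,

$$
\big\|\mathbb E[\tilde\Phi_T\tilde\Phi_T^\top\mid S]\big\|_{\rm op}\le\big(\mathbb E[k_T(\sigma,\sigma')^2\mid S]\big)^{1/2}+\sqrt p\le0.8^M+\sqrt p.
$$

Again $Np^n\ge2^{T/2}$ for large $D$. So the expectation of this bound, multiplied by $\rho^2/\tau^2=O(D^2)$, tends to zero. ∎

**Remark 2.** By Dvoretzky's theorem, an infinite-dimensional normed space contains, for every $d$, a $d$-dimensional subspace with a Euclidean norm satisfying $\frac12\|u\|_2\le\|u\|\le\|u\|_2$. Place the game of Theorem 2 on its Euclidean unit ball $\mathbb B$. Let $r$ be a measurable nearest-point map onto the compact set $\mathbb B$. Define

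$$
\tilde f_1(w,\theta;z)=\tfrac14\Big[\min_{u\in\mathbb B}\big\{f_1(u,r(\theta);z)+2\|w-u\|\big\}+2\,\mathrm{dist}(w,\mathbb B)\Big],
$$

and define $\tilde f_2$ symmetrically.

This loss is convex and 1-Lipschitz in $w$. It is at least $\frac14f_1(r(w),r(\theta);z)$, with equality for $w\in\mathbb B$. Deviations of the form $\psi\circ r$ show that the gap of $\mu$ in the new game is at least a quarter of the gap of its image under $(r,r)$ in the original game. Apply Theorem 2 to the learner that outputs this image. ∎

### A.6 Proof of Theorem 3

Let $m=D^8$, and draw the vectors $e_I$ independently and uniformly from the unit sphere of $\mathbb R^m$. We use the standard bound

$$
\Pr[|\langle u,e_I\rangle|>a]\le2e^{-ma^2/2}\qquad\text{for fixed }\|u\|\le1.
$$

Since $\log T=D\log D$ and $mD^{-6}=D^2$, a union bound shows that the vectors form a labeling with probability $1-o(1)$.

Use the scores $c_I=|\langle y'',e_I\rangle|$, and put $G(x,y)=\sum_I\pi_IL_{t(I)}(x)$. For every labeling, the normalized game satisfies Assumption 1, and Lemma 3 applies by (S2).

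We next check smoothness. If $k$ nodes have score above $\tau/2$, their Gram matrix has norm at most $1+kD^{-3}$. Thus $k\tau^2/4\le\rho^2(1+kD^{-3})$, which gives $k=O(D^2)$. The same Gram bound, (S3) and Cauchy–Schwarz show that $\pi$ is $O(D^{3/2})$-Lipschitz into $\ell_1$. Lemma 1 then gives $\ell=O(D^2)$.

Let $G^{(j)}$ be obtained by setting $c_I=0$ whenever $s(I)\ge j$. It involves only leaves $t\le j$, so it depends only on the vectors with $s(I)\le j$.

Fix the algorithm's randomness, and consider a simulated run in which query $j$ is answered using $G^{(j)}$. Query $j$ is then independent of all $e_I$ with $s(I)\ge j$. A union bound over queries and nodes shows that, except with probability

$$
O(T^2)\exp\big(-m\tau^2/(8\rho^2)\big)=o(1),
$$

all these nodes have score at most $\tau/2$ at both actions of query $j$, for every $j$. On that event every simulated answer is the true answer, so the simulated and true runs coincide.

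After fewer than $T$ queries, the simulated output $\mu$ is independent of $e_{\{T\}}$. Hence

$$
\mathbb E\,\mu\{q(x)=T\}\le\frac{\rho^2}{m\tau^2}=o(1).
$$

With probability $1-o(1)$, therefore, the vectors form a labeling and the true output has $\mu\{q(x)=T\}\le1/4$. By Lemma 3 its gap is at least $c/D$. Averaging gives a fixed labeling for which this happens with probability at least $0.99$ over the algorithm's randomness. ∎
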